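# Learned Weights Cannot Precondition: An Exponential Depth Separation for Sharpness-Aware Deep Unfolding Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharpness-aware deep unfolding networks (SADUNs) feed the residual of each proximal step into the next layer. We ask whether a conventional deep unfolding network (DUN) could obtain the same benefit by learning better weights. For black-box convex priors, we prove that it cannot. Let $\kappa$ be the squared norm of the forward operator. With arbitrary weight matrices and bounded denoiser strengths, a conventional DUN needs $\Omega(\sqrt\kappa\log(1/\varepsilon))$ layers to reach an error $\varepsilon\le\kappa^{-C}$. The exponent $1/2$ is sharp, and scalar step sizes already approach it. A SADUN with two alternating layers needs only $O(\log(1/\varepsilon))$ layers, for every operator. Uniformly over operators, the error therefore decays polynomially in the depth without the sharpness-aware connection and exponentially with it. A second lower bound rules out an operator-independent linear rate even with unbounded strengths, uncoupled weights and globally well-conditioned priors.

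## 1 Introduction

A linear inverse problem is usually solved by minimizing a data-fidelity term plus a prior. DUNs turn a solver for this problem into a trainable network (Gregor & LeCun, 2010). Each layer applies a learned linear correction and then a proximal map, which in image restoration is often a black-box denoiser.

The SADUN paper (Anonymous, n.d.) adds one connection to this design. The previous proximal residual, multiplied by a scalar radius, is added before a layer and subtracted after it. That paper reports empirical gains and states a linear convergence theorem for sparse coding. Conventional DUNs already have such a theorem (Chen et al., 2018), so it does not tell us whether the connection adds any power.

Settling this requires a lower bound against every choice of weights. The weights may encode any function of the forward operator, including its pseudoinverse, and intermediate layers may move arbitrarily far from the solution. Lower bounds that hide the operator from the algorithm therefore do not apply. Our contributions are as follows:

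- **A depth barrier for arbitrary weights.** No choice of matrices removes the factor $\sqrt\kappa$ from the depth of a conventional DUN (Theorem 1). This is our main result.
- **A barrier for unrestricted networks.** As $\varepsilon\to0$, the same bound holds for uncoupled weights, arbitrary strengths and priors with condition number 3 (Theorem 2).
- **Sharpness of the exponent.** Scalar step sizes need only $\kappa^{1/2+o(1)}\log(1/\varepsilon)$ layers (Theorem 3). In this regime, learned matrices gain at most a factor $\kappa^{o(1)}$ over learned scalars in the worst case.
- **An exponential separation.** A conventional DUN can need exponentially more layers than a SADUN of the same accuracy (Corollary 5).

## 2 Background and Preliminaries

### 2.1 ISTA-based DUNs

Let $A\in\mathbb R^{m\times n}$ and $\kappa=\|A\|^2\ge2$. All norms are Euclidean or spectral. The target is
$$x^\star=\operatorname*{argmin}_x\ f(x)+g(x),\qquad f(x)=\tfrac12\|Ax-y\|^2. \tag{1}$$
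For smooth convex $g$, the point $\operatorname{prox}_{\theta g}(u)$ is the unique solution of $x+\theta\nabla g(x)=u$. A *conventional DUN* of depth $T$ is
$$x^{(t)}=\operatorname{prox}_{\theta_tg}\big(x^{(t-1)}-W_t(Ax^{(t-1)}-y)\big),\qquad x^{(0)}=0, \tag{2}$$
with weights $W_t\in\mathbb R^{n\times m}$ and strengths $\theta_t\ge0$. This is the LISTA-CP form of Chen et al. (2018). The choice $W_t=\theta_tA^\top$ gives ISTA, and $W_t=\theta_tA^\top(I+\theta_tAA^\top)^{-1}$ gives half-quadratic splitting (HQS). The original *uncoupled* form is
$$x^{(t)}=\operatorname{prox}_{\theta_tg}\big(S_tx^{(t-1)}+W_ty\big),\qquad x^{(0)}=0, \tag{3}$$
with arbitrary $S_t\in\mathbb R^{n\times n}$. The parameters may depend on $A$ and $T$ in any way. They do not depend on $g$, which is a black box.

### 2.2 Known Limits of Learned Parameters

Liu et al. (2019) show that sparse recovery by LISTA is at best linearly convergent, under support and nondegeneracy conditions on the parameters. The closest work to ours is Ablin et al. (2019). They prove that if a LISTA network converges to the Lasso solution and its parameters converge, then the limiting layer is an ISTA step. That result gives no depth bound and does not cover oscillating or unbounded weights.

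For gradient descent with scalar steps, a line of work begun by Ma & Chen (2026) has determined the optimal exponent $0.786\ldots$ of the condition number (Jeong & Hong, 2026). There, as in Nemirovski & Yudin (1983), the ill-conditioned function is unknown to the algorithm. Here it is known exactly.

### 2.3 Two Classical Tools

**Property 1** (Markov and Chebyshev; see Rivlin, 1990). *If a real polynomial $p$ of degree at most $N$ satisfies $|p|\le1$ on $[0,\kappa]$, then $|p'|\le2N^2/\kappa$ there, and $|p(-\lambda)|\le\exp(2N\sqrt{\lambda/\kappa})$ for $\lambda>0$.*

**Property 2** (Wells, 1973; Le Gruyer, 2009). *Suppose finitely many points $z_i$, vectors $h_i$ and numbers $H_i$ satisfy, for all $i,j$,*
$$H_j-H_i-\tfrac12\langle h_i+h_j,z_j-z_i\rangle\le\tfrac L4\|z_i-z_j\|^2-\tfrac1{4L}\|h_i-h_j\|^2 .$$
*Then some function $H$ with $L$-Lipschitz gradient has $H(z_i)=H_i$ and $\nabla H(z_i)=h_i$.*

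## 3 The Sharpness-Aware Architecture

We use Eqs. (14) and (16) of the SADUN paper, with the unnormalized perturbation and the same data step as in (2).

**Algorithm 1 (SADUN).** Start from $x^{(0)}=s^{(0)}=0$. For $t=1,\dots,T$, compute
$$\begin{aligned}
z&=x^{(t-1)}+\rho_ts^{(t-1)}, & u&=z-W_t(Az-y),\\
x^{(t)}&=\operatorname{prox}_{\theta_tg}(u)-\rho_ts^{(t-1)}, & s^{(t)}&=u-\operatorname{prox}_{\theta_tg}(u).
\end{aligned}$$

Setting all radii $\rho_t$ to zero gives (2). We need only the schedule
$$\theta_t=1,\qquad(\rho_t,W_t)=\begin{cases}\big(0,\ 2A^\top(I+AA^\top)^{-1}\big)&t\text{ odd},\\(1,\ 0)&t\text{ even}.\end{cases} \tag{4}$$
An odd layer maps $x$ to $\operatorname{prox}_g(u)$, where $u=2\operatorname{prox}_f(x)-x$. In the next layer the perturbation returns exactly to $u$, so the output is $2\operatorname{prox}_g(u)-u$. The two layers thus perform one step of Peaceman–Rachford splitting (Lions & Mercier, 1979).

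## 4 Theoretical Results

**Assumption 1** (Admissible problems). *The prior $g$ is convex with $4$-Lipschitz gradient. The solution of (1) satisfies $\|x^\star\|\le1$ and $\|\nabla g(x^\star)\|\le1$, and*
$$g(x)\ge g(x^\star)+\langle\nabla g(x^\star),x-x^\star\rangle+\tfrac1{12}\|x-x^\star\|^2\quad\text{for all }x.$$

The prior has curvature of order one as seen from $x^\star$, so $\kappa$ plays the role of a condition number.

**Definition 1.** *The operator $A$ is $T$-spread if every point of $[0,\kappa]$ lies within $\kappa/(4T^2)$ of an eigenvalue of $A^\top A$.*

This implies $n\ge T$. In Theorems 1 and 2, $C$ is an absolute constant.

**Theorem 1** (Depth barrier). *Let $A$ be $T$-spread, and consider any network (2) with all $\theta_t\le\Theta$, where $\Theta\ge1$. Suppose $\dim\ker A\ge2$ and some nonzero vector of $\ker A$ is orthogonal to all columns of all $W_t$. Then there is an admissible problem with $y=0$ on which*
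$$\min_{1\le t\le T}\|x^{(t)}-x^\star\|\ \ge\ (n\kappa\Theta)^{-C}\exp\!\big(-12\,\Theta T/\sqrt\kappa\big).$$

The kernel condition holds for **all** weights when $n>(T+1)m$. It also holds when $n\ge m+2$ and each $W_t$ maps into the range of $A^\top$. No bound on the weights is assumed.

**Theorem 2** (Unrestricted networks). *Let $A$ be $T$-spread, and consider any network (3). There is an admissible problem with $y=0$, whose prior is $\frac12$-strongly convex with $\frac32$-Lipschitz gradient, on which*
$$\min_{1\le t\le T}\|x^{(t)}-x^\star\|\ \ge\ \exp\!\Big(-\frac{8T}{\sqrt\kappa}-C\kappa^{1/4}\sqrt T\,\log^{3/2}(n\kappa)\Big).$$

**Theorem 3** (Step sizes suffice). *For all $\delta>0$, $\kappa\ge2$ and $\varepsilon\le\frac12$, there is a schedule of at most $C_\delta\,\kappa^{1/2+\delta}\log(1/\varepsilon)$ steps $\theta_t\le1$ with which ISTA reaches error $\varepsilon$ on every admissible problem with $\|A\|^2\le\kappa$.*

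**Proposition 4** (SADUN). *For every $A$, every admissible problem and every odd $T$, Algorithm 1 with schedule (4) satisfies*
$$\|x^{(T)}-x^\star\|\le2\,(7/9)^{(T-1)/4}.$$

Given Section 3, Proposition 4 follows from the classical contraction argument for Peaceman–Rachford splitting. Combining it with Theorem 1 gives the separation.

**Corollary 5.** *Consider conventional DUNs with strengths at most $\Theta$. There are $c,C>0$, depending only on $\Theta$, for which the following hold.*

1. *Let $\varepsilon\le\kappa^{-C}$. If depth $T$ suffices for worst-case error $\varepsilon$ for every $A$ with $\|A\|^2\le\kappa$, then $T\ge c\sqrt\kappa\log(1/\varepsilon)$.*
2. *For each $T\ge2$ there is an operator of size polynomial in $T$ on which every such DUN of depth $T$ has worst-case error at least $T^{-C}$.*

*In particular, matching a SADUN of depth $T$ on all operators requires depth $e^{\Omega(T)}$.*

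*Proof.* Take $m=2T^2$ and $n=(T+1)m+1$, and give $A^\top A$ the nonzero eigenvalues $i\kappa/m$ for $1\le i\le m$. Theorem 1 then applies to all weights. Since $T\le\sqrt\kappa\,e^{T/\sqrt\kappa}$, its bound is at least $\kappa^{-C'}e^{-C'T/\sqrt\kappa}$. This gives part 1, and $\kappa=T^2$ gives part 2. ∎

On the same operators with $\kappa=2T^{2/3}$, Theorem 2 gives error at least $\exp(-CT^{2/3}\log^{3/2}T)$. Thus no network of the form (3) has an operator-independent linear rate.

## 5 Further Thoughts for Plug-and-Play Priors

Plug-and-play HQS solves its data subproblem exactly, so one might expect it to be insensitive to $\kappa$. It does attain error $O(\log T/T)$ for every operator (Appendix A.5). Corollary 5 shows that no bounded annealing schedule, even with learned data steps, makes this decay faster than polynomial.

The obstruction is memory. Between accurate iterates, any sequence of conventional layers acts almost like a product of ISTA steps. Progress in $\ker A$ requires long steps, and their product then amplifies small variations of the prior. A SADUN escapes because it retains the proximal residual. Networks that carry a dual variable, such as unfolded ADMM, also lie outside our lower bounds.

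## 6 Conclusion and Future Works

For black-box priors, learned weights cannot replace the sharpness-aware connection. Our bounds are worst-case, and the hard prior depends on the network, so they do not limit a network designed for one known prior. The exponent $C$ is large and has not been optimized. It remains open whether the polynomial lower bound of Corollary 5 holds in the unrestricted setting of Theorem 2.

## A Appendix

### A.1 Constructing Hard Priors

We prescribe gradients along a trajectory and interpolate afterwards, as in performance estimation (Taylor et al., 2017). We also use the following consequence of Property 1. If $A$ is $T$-spread and $\deg p\le N\le T$, the derivative bound gives $\max_{[0,\kappa]}|p|\le2\|p(A^\top A)\|$, and hence
$$|p(-\lambda)|\le2\exp\big(2N\sqrt{\lambda/\kappa}\big)\,\|p(A^\top A)\|\qquad(\lambda>0). \tag{5}$$

**Notation.** Put $a_t=\theta_t/(1+\theta_t)$ and $K=1+\kappa$.

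- For Theorem 1, choose orthonormal $e,e'\in\ker A$, with $e'$ orthogonal to the columns of all $W_t$. Let $E=\operatorname{range}(A^\top)\oplus\mathbb Re$, with orthogonal projector $\Pi_E$. Set $M_t=(1-a_t)\Pi_E(I-W_tA)|_E$, so that $M_te=(1-a_t)e$.
- For Theorem 2, let $E=\mathbb R^n$ and $M_t=(1-a_t)S_t$, and read $\Theta=1$ in the constants below.

On $E$, let $\Lambda=I+A^\top A$ and $P_{t,k}=M_t\cdots M_{k+1}$, with $P_{t,t}=I$. Set
$$\eta=\frac{10^{-5}}{T^6\sqrt n\,\Theta^2},\qquad \nu=\frac1{8T\Theta},\qquad\gamma=\frac1{4K(T+1)},\qquad q=\eta\gamma,\qquad r_j=\eta q^j .$$

Let $\Omega=\{1,\dots,T,*\}$, where $*$ stands for the solution. A *probe* is a function $\varphi:\Omega\to\mathbb R$. Its *responses* are
$$X_t^\varphi=\sum_{k\le t}a_k\varphi(k)P_{t,k},\qquad X_*^\varphi=\varphi(*)\Lambda^{-1}.$$
A family $\Phi$ of probes defines the pseudometric $d(s,t)=\max_{\varphi\in\Phi}\|X_s^\varphi-X_t^\varphi\|$. Finally, put $\tau_t=\sum_{k\le t}a_k$ and $\tau_*=T+1$.

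**Lemma 1.** *Let $0\le r\le\frac12$. Suppose $\Phi$ has at most $6T$ probes, each satisfying $|\varphi(*)|\le\eta$ and*
$$|\varphi(s)-\varphi(t)|\le\eta\max\{d(s,t),\,r|\tau_s-\tau_t|\}\qquad(s,t\in\Omega). \tag{6}$$

*(a) In the setting of Theorem 2, if $r=0$, some prior as in that theorem gives $\|x^{(t)}-x^\star\|\ge d(t,*)/(4T^2)$ for $1\le t\le T$.*

*(b) In the setting of Theorem 1, if $d(t,*)\ge r/\eta>0$ for $1\le t\le T$, some admissible prior gives $\|x^{(t)}-x^\star\|\ge r$ for $1\le t\le T$.*

*Proof.* **Step 1: The trajectory.** Draw independent standard Gaussian vectors $\xi_\varphi\in E$. For $t\in\Omega$, put $h_t=\sum_\varphi\varphi(t)\xi_\varphi$ and $x_t=\sum_\varphi X_t^\varphi\xi_\varphi$. With $x_0=0$,
$$x_t=M_tx_{t-1}+a_th_t,\qquad\Lambda x_*=h_*. \tag{7}$$
Some one-dimensional marginal of $x_s-x_t$ has standard deviation at least $d(s,t)$. Hence $\|x_s-x_t\|<d(s,t)/(4T^2)$ has probability at most $1/(4T^2)$. There are at most $T^2$ pairs. By a union bound and Markov's inequality, we can fix the vectors so that
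$$\|x_s-x_t\|\ge\frac{d(s,t)}{4T^2}\ \text{ for all }s,t,\qquad\sum_\varphi\|\xi_\varphi\|\le12T\sqrt n .$$
In particular, $\|h_*\|\le\frac12$.

In case (b), add a *clock* coordinate along $e'$:
$$v_*=r,\qquad v_t=r-r\prod_{k\le t}(1+\nu\theta_k)^{-1}.$$
Then $r/2\le r-v_t\le r$ and $v_t-v_{t-1}=\nu\theta_t(r-v_t)\ge\nu a_tr/2$. It follows that $r|\tau_s-\tau_t|\le(2/\nu)|v_s-v_t|$ on $\Omega$. Let $z_t=(x_t,v_t)$, omitting the clock in case (a). By (6),
$$\|h_s-h_t\|\le\alpha\|z_s-z_t\|,\qquad\alpha=192\,T^3\sqrt n\,\Theta\eta .$$

**Step 2: A potential.** View $h_t$ as a vector with zero clock component. Take a Euclidean minimum spanning tree on the points $z_t$. Choose numbers $H_t$ with $H_t-H_s=\frac12\langle h_s+h_t,z_t-z_s\rangle$ along each edge.

Fix any pair $s,t$, at distance $\rho$. The tree path between them has at most $T$ edges, each of length at most $\rho$. Every $h_k$ on this path is therefore within $T\alpha\rho$ of $(h_s+h_t)/2$. Summing along the path gives
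$$H_t-H_s-\tfrac12\langle h_s+h_t,z_t-z_s\rangle\le T^2\alpha\rho^2 .$$
Property 2 applies with $L=8T^2\alpha\le\nu$. It gives a function $H$ with $\nu$-Lipschitz gradient and $\nabla H(z_t)=h_t$.

**Step 3: The prior in case (a).** Take $g=\frac12\|\cdot\|^2-H$, so that $\nabla g(x_t)=x_t-h_t$. By (7), the $x_t$ are the network's iterates and $x_*$ solves (1). Both $x_*$ and $\nabla g(x_*)=(\Lambda^{-1}-I)h_*$ have norm at most $\frac12$. Since $\nu\le\frac18$, the prior has the required curvature.

**Step 4: The prior in case (b).** For $p\in E$ and $c\in\mathbb R$, define
$$\Psi(p,c)=\inf_{b\ge|c|,\ b>0}\tfrac12\Big(b^2+\frac{\|p\|^4}{b^2}\Big)=\begin{cases}\|p\|^2&|c|\le\|p\|,\\ \frac12\big(c^2+\|p\|^4/c^2\big)&|c|>\|p\|.\end{cases}$$
This function is convex, being a partial minimum of a jointly convex function. It is $C^1$. In the second region, the diagonal blocks of its Hessian have norms at most $6$ and $4$, so $\nabla\Psi$ is $10$-Lipschitz. Moreover,
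$$\Psi(p,c)\ge\max\{\|p\|^2,c^2/2\}\ge(\|p\|^2+c^2)/3.$$

Write a point of $\mathbb R^n$ as $(x,v,x_\perp)$, with $x\in E$ and $v$ the coordinate along $e'$. With $p=x-x_*$ and $c=v-r$, set
$$g=\tfrac14\Psi(p,c)+\Big[\tfrac14\|p\|^2+\tfrac\nu2c^2+\langle x_*,x\rangle-H(x,v)\Big]+\tfrac12\|x_\perp\|^2 .$$
The bracket is convex. Thus $g$ is convex, has $4$-Lipschitz gradient, and has the growth required by Assumption 1 at $(z_*,0)$.

By hypothesis, $\|x_t-x_*\|\ge r/(4T^2\eta)\ge r\ge|v_t-r|$. So every $z_t$ lies in the region $|c|\le\|p\|$, and
$$\nabla_{x,v}\,g(z_t)=\big(x_t-h_t,\ \nu(v_t-r)\big).$$
The data steps leave $v$ unchanged, and $x_\perp$ never influences $(x,v)$. By (7) and the recursion for $v_t$, the $(x,v)$-part of the $t$-th iterate is $z_t$, and the solution is $(z_*,0)$. The norm bounds follow as in Step 3, using $r\le\frac12$. ∎

**Levels.** Both lower bounds use nested sets of layers, starting from $I_0=\{1,\dots,T\}$. Given $I_j$, define
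$$Y_t^j=\sum_{k\le t,\ k\in I_j}a_kP_{t,k},\qquad\varphi_j=r_j\mathbf 1_{I_j\cup\{*\}},\qquad D_t^j=\max_{i\le j}\,r_i\|Y_t^i-\Lambda^{-1}\|.$$
By the pigeonhole principle, there is $c_j\in\{0,\gamma r_j,\dots,T\gamma r_j\}$ such that no $D_t^j$ lies in $(c_j,c_j+\gamma r_j]$. Put $I_{j+1}=\{t\in I_j:D_t^j\le c_j\}$. Two facts follow directly.

**(L1)** If $t\in I_{l+1}$ and $j\le l$, then $\|Y_t^j-\Lambda^{-1}\|\le q^{l-j}/(4K)$. In particular, $\|Y_t^j\|\le2$ and $\|(Y_t^j)^{-1}\|\le2K$.

**(L2)** Suppose $\Phi$ contains $\varphi_0,\dots,\varphi_j$. If $s\in I_j\setminus I_{j+1}$ and $t\in I_{j+1}\cup\{*\}$, then $d(s,t)\ge\gamma r_j=r_{j+1}/\eta$.

By (L2), each $\varphi_j$ satisfies (6) whenever $\Phi$ contains its predecessors.

### A.2 Proof of Theorem 1

**Step 1: The probes.** Set
$$\Xi=e^{6\Theta T/\sqrt\kappa},\qquad\omega=\frac{\eta^3}{400K^4T^2\Xi},\qquad\zeta=\frac{\eta^3\omega}{48K^5T^2},\qquad r=\eta^2\omega\zeta r_2 .$$
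Since $T\le n$, we have $r\ge(n\kappa\Theta)^{-C}\,\Xi^{-2}$, which is the claimed bound.

Use the probes $\varphi_0,\varphi_1,\varphi_2$, together with
$$\varphi_{j,k}(i)=\eta ra_k\mathbf 1\{i\in I_j,\ i<k\},\qquad\varphi_{j,k}(*)=0\qquad(j=0,1;\ 1\le k\le T).$$
Each $\varphi_{j,k}$ satisfies (6). Indeed, if it differs at $s$ and $t$, then either $|\tau_s-\tau_t|\ge a_k$, or (L2) gives $d(s,t)\ge r$.

Let $D_t$ be the distance from $t$ to $*$ defined by these $2T+3$ probes. Add one more probe, $\psi(t)=\eta D_t$, which satisfies (6) by the triangle inequality.

By Lemma 1(b), it suffices to prove $d(t,*)\ge r/\eta$ for every layer $t$. Suppose this fails for some $t$, which we now fix.

**Step 2: Long steps shortly before $t$ are accurate.** Let $w_k=\prod_{k<i\le t}(1-a_i)$, so that $P_{t,k}e=w_ke$ and $\sum_{k\le t}a_kw_k=1-w_0$. Applying the responses of $\varphi_0$ and $\psi$ to $e$ gives
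$$w_0\le r/\eta^2<\omega,\qquad\sum_{k\le t}a_kw_kD_k\le r/\eta^2 .$$
Let $k_0$ be the least index with $w_{k_0}\ge\omega$. Then
$$a_kD_k\le\frac r{\eta^2\omega}=\zeta r_2,\qquad\text{so}\qquad a_k\|Y_k^2-\Lambda^{-1}\|\le\zeta\qquad(k_0\le k\le t). \tag{8}$$
Put $J=I_2\cap[k_0,t]$. An index $k\in[k_0,t]\setminus J$ has $D_k\ge r_2$ by (L2), so $a_k\le\zeta$. Therefore
$$\prod_{k\in J}(1-a_k)\le\frac{w_{k_0-1}}{1-T\zeta}\le2\omega. \tag{9}$$

**Step 3: The corresponding ISTA product is large.** For $k_0\le u\le s\le t$, let
$$\Pi_{u,s}=\prod_{k\in J\cap[u,s]}(I-a_k\Lambda),\qquad\Gamma=\max_{u,s}\|\Pi_{u,s}\|.$$
We have $\Pi_{k_0,t}=p(A^\top A)$ for $p(\lambda)=\prod_{k\in J}\frac{1-\theta_k\lambda}{1+\theta_k}$. Since $1+9\Theta^2\theta\ge(1+\theta)^3$ for $0\le\theta\le\Theta$, inequality (9) gives $p(-9\Theta^2)\ge(2\omega)^{-2}$. By (5),
$$\Gamma\ge\frac1{8\omega^2\Xi}>1. \tag{10}$$
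Choose $u,s$ attaining $\Gamma$. Factors with $a_k\le1/K$ have norm at most one and can be removed from the end of the product. We may therefore assume $s\in J$ and $a_s\ge1/K$.

**Step 4: The network's amplification is bounded.** For $0\le k\le s$, put
$$R_k^j=P_{s,k}Y_k^j=\sum_{i\le k,\ i\in I_j}a_iP_{s,i}.$$
The response of $\varphi_{j,k}$ at layer $s$ is $\eta ra_kR^j_{k-1}$. By (8), $D_s\le Kr/(\eta^2\omega)$. Hence
$$a_k\|R^j_{k-1}\|\le B:=\frac K{\eta^3\omega}\qquad(j=0,1;\ 1\le k\le s). \tag{11}$$
We bound $R^1_k$ backwards, starting from $\|R_s^1\|=\|Y^1_s\|\le2$. There are three cases.

- If $k\notin I_1$, then $R^1_{k-1}=R^1_k$.
- If $k\in I_1$ and $a_k\ge1/(4K)$, then (11) gives $\|R^1_{k-1}\|\le4KB$.
- If $k\in I_1$ and $a_k<1/(4K)$, then (L1) gives $\|(Y_k^0-a_kI)^{-1}\|\le2K$. Since $R^0_{k-1}=P_{s,k}(Y_k^0-a_kI)$, inequality (11) yields $\|R^1_k-R^1_{k-1}\|=a_k\|P_{s,k}\|\le2KB$.

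Thus $\|R_k^1\|\le6KBT$ for all $k\le s$. For $k\in I_2$, (L1) lets us invert $Y_k^1$, so
$$\|P_{s,k}\|\le Q:=12K^2BT\qquad(k\in I_2,\ k\le s). \tag{12}$$
In particular, $\|R_k^2\|\le TQ$ for every $k\le s$.

**Step 5: Comparison.** For $k\in J\cap[u,s]$,
$$R^2_{k-1}=R^2_k-a_kP_{s,k}=R^2_k(I-a_k\Lambda)+Z_k,\qquad Z_k=a_kP_{s,k}(Y_k^2\Lambda-I).$$
By (8) and (12), $\|Z_k\|\le QK\zeta=1/(4KT)$. For the other $k\in[u,s]$, we have $R^2_{k-1}=R^2_k$. Unrolling, with empty products equal to $I$, gives
$$R^2_{u-1}=Y_s^2\,\Pi_{u,s}+\sum_{k\in J\cap[u,s]}Z_k\Pi_{u,k-1}.$$
By (8), $\|Y_s^2-\Lambda^{-1}\|\le K\zeta\le1/(2K)$, so the least singular value of $Y_s^2$ is at least $1/(2K)$. Taking norms gives $\Gamma/(2K)\le TQ+\Gamma/(4K)$. Hence
$$\Gamma\le4KTQ=\frac{48}{400\,\omega^2\Xi},$$
which contradicts (10). ∎

### A.3 Proof of Theorem 2

**Step 1: Reduction to the highest level.** The level of a layer is $\ell(t)=\max\{j:t\in I_j\}$. The first element $k$ of $I_j$ has $Y_k^j=a_kI$. The matrix $\Lambda^{-1}$ has one eigenvalue equal to $1/K$ and another at least $2/K$, so (L1) shows that $k\notin I_{j+1}$. Hence $L=\max_t\ell(t)<T$.

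Apply Lemma 1(a) to $\varphi_0,\dots,\varphi_L$. By (L2), every layer has error at least $\gamma r_L/(4T^2)\ge q^{L+2}$. Put
$$b=\log(1/q)=O(\log(n\kappa)),\qquad N=\lceil b\sqrt\kappa\rceil,\qquad G=N+2 .$$
Since $G\le4b\sqrt\kappa$, the theorem follows once we show
$$L\le\frac{8T}{b\sqrt\kappa}+4+4\sqrt{TG}. \tag{13}$$
If $L<4G$, this follows from $L<T$. Assume $L\ge4G$.

**Step 2: A rarely visited range of levels.** The interval $[0,L/2)$ contains at least $L/(4G)$ disjoint ranges $[j,j+G)$. Fix one that contains the levels of at most $4TG/L$ layers, and delete those layers. Cut what remains into *pieces* of at most $N$ consecutive layers. At most $T/N+4TG/L+1$ pieces are needed.

Let $s<t$ be consecutive elements of $I_j$ in one piece. Both lie in $I_{j+G}$, and $Y_t^j=P_{t,s}Y_s^j+a_tI$. Writing $\Delta_t=Y_t^j-\Lambda^{-1}$, we get
$$\big(P_{t,s}-(I-a_t\Lambda)\big)Y_s^j=\Delta_t-(I-a_t\Lambda)\Delta_s .$$
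Since $\|I-a_t\Lambda\|\le\kappa$, (L1) gives
$$\|P_{t,s}-(I-a_t\Lambda)\|\le Kq^{G-1}\le q^N. \tag{14}$$

**Step 3: Progress within a piece.** Consider a piece of length $N'\le N$. Let $i-1$ be the maximum of $j+G$ and all levels attained before this piece. Suppose a layer $t$ in the piece has $\ell(t)>i$.

All terms of $Y_t^i$ come from this piece. In each term, replace every factor $P$ between consecutive elements of $I_j$ by its approximation in (14). All factors have norm at most $K$, so we obtain a polynomial $p$ of degree less than $N'$ with
$$\|\Lambda(Y_t^i-p(\Lambda))\|\le N^2(Kq)^N\le\tfrac14e^{-2N}.$$
The polynomial $1-(1+\lambda)p(1+\lambda)$ equals $1$ at $\lambda=-1$. By (5) and (L1),
$$\tfrac12e^{-2N'/\sqrt\kappa}\le\|I-\Lambda p(\Lambda)\|\le\tfrac14q^{\ell(t)-1-i}+\tfrac14e^{-2N}.$$
Hence $\ell(t)\le i+1+2N'/(b\sqrt\kappa)$.

**Step 4: Summation.** Start the running maximum of the levels at $j+G\le L/2$. Deleted layers do not raise it, and a piece of length $N'$ raises it by at most $2+2N'/(b\sqrt\kappa)$. Therefore
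$$L\le\frac L2+\frac{4T}{b\sqrt\kappa}+\frac{8TG}L+2,$$
which implies (13). ∎

### A.4 Proof of Theorem 3

Notation is local to this subsection, and constants may depend on $\delta\in(0,\frac12)$. Put $\sigma(e)=\nabla g(x^\star+e)-\nabla g(x^\star)$. Assumption 1 and cocoercivity give
$$\langle\sigma(e),e\rangle\ge\max\{\|e\|^2/12,\ \|\sigma(e)\|^2/4\}. \tag{15}$$
The ISTA errors $e_t=x^{(t)}-x^\star$ satisfy
$$e_t=(I-\theta_tA^\top A)e_{t-1}-\theta_t\sigma(e_t).$$
For bounded $\kappa$, the step $\theta=1/\kappa$ suffices, since $(1+\theta/12)\|e_t\|\le\|e_{t-1}\|$. We may thus assume that $\kappa$ is large.

**Step 1: The schedule.** We combine the recursive interleaving of Kelner et al. (2022) with Chebyshev steps. A different stable ordering of such steps is analyzed by Agarwal et al. (2021).

Fix $R$ so large that $N=\lceil3\sqrt R\log R\rceil$ satisfies $N+1\le\min\{R/2,R^{1/2+\delta}\}$. Let $J$ be maximal with $R^J\le\kappa^{1-\delta}$. For $1\le i\le J$, *band $i$* is $[\kappa R^{-i},\kappa R^{1-i}]$. Let $\theta_{i,1},\dots,\theta_{i,N}$ be the reciprocals of its Chebyshev nodes. On that band,
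$$\Big|\prod_k(1-\theta_{i,k}\lambda)\Big|\le2e^{-2N/\sqrt R}\le R^{-4}.$$
Let $\mathcal B_0$ be empty, and define
$$\mathcal B_i=(\mathcal B_{i-1},\theta_{i,1},\mathcal B_{i-1},\dots,\theta_{i,N},\mathcal B_{i-1}).$$
The block $\mathcal B_J$ has length at most $\kappa^{1/2+\delta}$. Its steps sum to a number $\tau\in[R^{J-1}/\kappa,\,2NR^J/\kappa]$, which is of order $\kappa^{-\delta}$.

**Step 2: Stability.** Consider $z_t=(I-\theta_tA^\top A)z_{t-1}+\theta_ts_t$ along $\mathcal B_J$. We claim that
$$\max_t\|z_t\|\le C\|z_0\|+CJ\tau\max_t\|s_t\|. \tag{16}$$
On the spectrum below band $J$, all factors lie in $[0,1]$ and the claim is immediate. Restrict to the spectral subspace of band $i$, assume $\|s_t\|\le1$, and put $u=R^{i-1}/\kappa$. We first show that $\mathcal B_{i+l}$ maps $z$ to a vector of norm at most
$$R^{-4(l+1)}\|z\|+V_lu,\qquad\text{with }\sup_lV_l\le C. \tag{17}$$

In $\mathcal B_i$, there are $N$ factors of modulus at most $R$, and the rest lie in $[0,1]$. This proves (17) for $l=0$. It also bounds all intermediate norms in $\mathcal B_i$ by $C(\|z\|+u)$.

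For $l\ge1$, a step $\theta_{i+l,k}$ gives norm at most $R^{l+1}(\|z\|+u)$. After the following copy of $\mathcal B_{i+l-1}$, the norm is at most $R^{-2l}(\|z\|+u)+V_{l-1}u$. Iterating proves (17) with $V_l+1=(V_{l-1}+1)/(1-R^{-2l})$, a bounded sequence.

The same estimates show that, when $\mathcal B_{i+l}$ starts from $z$, each copy of $\mathcal B_{i+l-1}$ in it starts from norm at most $\|z\|+CR^{l+1}u$. Summing over $l\le J-i$, each copy of $\mathcal B_i$ starts from norm at most $\|z_0\|+C\tau$. Combining the orthogonal bands proves (16).

**Step 3: Contraction.** Let $p_t(\lambda)=\prod_{k\le t}(1-\theta_k\lambda)$, and let $p$ be the full product. Put
$$\bar p(\lambda)=\frac{1-p(\lambda)}\lambda=\sum_k\theta_k\prod_{l>k}(1-\theta_l\lambda),\qquad\chi(\lambda)=\min\{1,\tau\lambda\}.$$
On $[0,\kappa]$ we have
$$p^2\le1-\chi/2,\qquad|1-p_t|\le C\chi,\qquad|p\bar p-\tau|\le C\tau\chi. \tag{18}$$
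Below band $J$, these hold because every subproduct lies in $[1-\chi,1]$ and $p\le e^{-\tau\lambda}$. On the bands, they follow from $\chi\ge1/R$, $|p|\le R^{-4}$ and $|p_t|\le C$.

Let $e$ and $e_+$ be the errors before and after one block, and let $\Delta^2=\langle e,\chi(A^\top A)e\rangle$. Since $J\tau$ is small, (16) gives $\max_t\|e_t\|\le C\|e\|$. Then (16) and (18) give $\max_t\|e_t-e\|\le C(\Delta+J\tau\|e\|)$. Applying (16) once more, to the inputs $\sigma(e_t)-\sigma(e)$, yields
$$\big\|e_+-p(A^\top A)e+\bar p(A^\top A)\sigma(e)\big\|\le CJ\tau(\Delta+J\tau\|e\|).$$
Expanding the square and using (15) and (18), we obtain
$$\|e_+\|^2\le(1-\tau/6)\|e\|^2-\Delta^2/2+CJ\tau\Delta\|e\|+CJ^2\tau^2\|e\|^2 .$$
Since $J^2\tau\to0$ as $\kappa\to\infty$, the right side is at most $(1-\tau/12)\|e\|^2$. So $O(\kappa^\delta\log(1/\varepsilon))$ blocks suffice. Replacing $\delta$ by $\delta/2$ completes the proof. ∎

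### A.5 Proofs of Proposition 4 and the HQS Rate

Let $s^\star=\nabla g(x^\star)$. For every $\theta$, we have $\operatorname{prox}_{\theta f}(x^\star-\theta s^\star)=x^\star$.

**SADUN.** Put $\bar x=x^\star-s^\star$. Consider a pair of layers with input $x$ and output $x_+$. Let $u=2\operatorname{prox}_f(x)-x$ and $e=\operatorname{prox}_g(u)-x^\star$. The map $2\operatorname{prox}_f-I$ is nonexpansive and sends $\bar x$ to $x^\star+s^\star$. Hence
$$\|e+\sigma(e)\|=\|u-x^\star-s^\star\|\le\|x-\bar x\|,\qquad x_+-\bar x=e-\sigma(e).$$
By (15), $\|e+\sigma(e)\|^2\le18\langle e,\sigma(e)\rangle$. Therefore
$$\|x_+-\bar x\|^2=\|e+\sigma(e)\|^2-4\langle e,\sigma(e)\rangle\le\tfrac79\|x-\bar x\|^2 .$$
The odd layer has error $\|e\|\le\|x-\bar x\|$, and $\|x^{(0)}-\bar x\|\le2$. This proves Proposition 4. ∎

**HQS.** Let $x^{(t)}=\operatorname{prox}_{\theta g}(\operatorname{prox}_{\theta f}(x^{(t-1)}))$ and $\bar e_t=x^{(t)}-x^\star+\theta s^\star$. Nonexpansiveness of $\operatorname{prox}_{\theta f}$ gives
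$$\|\bar e_t+\theta\sigma(x^{(t)}-x^\star)\|\le\|\bar e_{t-1}\|.$$
Replacing the argument of $\sigma$ by $\bar e_t$ costs at most $4\theta^2$. By (15), $(1+\theta/12)\|\bar e_t\|\le\|\bar e_{t-1}\|+4\theta^2$. For $\theta\le1$, it follows that
$$\|x^{(T)}-x^\star\|\le2(1+\theta/12)^{-T}+49\theta .$$
Taking $\theta=\min\{1,24\log T/T\}$ gives error $O(\log T/T)$. ∎
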